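# An $\Omega((n/\log n)^{1/3})$ Flow-Cut Gap For Sparsest Cut Along Shortest Paths

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $O(\sqrt n)$ rounding of Hajiaghayi and Räcke for directed Sparsest Cut remains valid when each source-target pair may use only its shortest paths, with respect to given edge delays. We show that the flow-cut gap of this problem is $\Omega((n/\log n)^{1/3})$, even in undirected graphs. The best earlier bound we know of is $\tilde\Omega(n^{1/7})$, inherited from the unrestricted directed problem. Our bound also holds in acyclic graphs with nested priority classes. For the wider class of *consistent* routing restrictions, which is all that the rounding needs, we prove a lower bound of $\Omega(\sqrt n/\log n)$. In that class the $O(\sqrt n)$ bound is therefore optimal up to a logarithmic factor. All our lower bounds are for restricted routing.

**Keywords:** flow-cut gap, sparsest cut, multicut, shortest paths, LP rounding.

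## 1 Introduction

Consider an $n$-node directed graph $G=(V,E)$ with edge capacities $c$, and $k$ source-target pairs $(s_i,t_i)$ with demands $\mathrm{dem}(i)>0$. The $i$-th pair may route only inside a prescribed subgraph $G_i$, which contains at least one $s_i$-$t_i$ path. A cut $C\subseteq E$ *separates* the pair if it meets every $s_i$-$t_i$ path of $G_i$. The *sparsity* of $C$ is its capacity divided by the demand that it separates.

The *flow-cut gap* is the ratio of the minimum sparsity to the maximum throughput of a concurrent flow. The *multicut gap* is the ratio of the minimum capacity of a cut separating all pairs to the maximum total flow. The ordinary problems have $G_i=G$ for all $i$. We study three kinds of restriction.

- **Shortest paths.** Every edge has a positive *delay*, and $G_i$ is the union of the $s_i$-$t_i$ paths of minimum delay. Separating a pair means increasing its distance. Here $G$ may also be undirected.
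- **Priorities.** Every edge and every pair has an integer class, and a pair may use the edges whose class is at most its own. Restrictions of this kind appear in quality-of-service routing [CNS04].
- **Consistent restrictions.** Whenever $G_i$ and $G_j$ both contain a path from $u$ to $v$, they contain the same paths from $u$ to $v$. This class includes the ordinary problem and the shortest-path problem.

In each case the gap for a single pair is 1, by the max-flow min-cut theorem. This sets these problems apart from general length-bounded cuts, where one pair already gives a polynomial gap [BEH+10].

For the ordinary problem in undirected graphs the flow-cut gap is $O(\log k)$ [LLR95, AR98]. In directed graphs, Cheriyan, Karloff and Rabani [CKR01] bounded the multicut gap by $O(\sqrt{n\log n})$, and Gupta [Gup03] by $O(\sqrt n)$. Hajiaghayi and Räcke [HR06] obtained $O(\sqrt n)$ for Sparsest Cut. Agarwal, Alon and Charikar [AAC07] lowered both bounds to $\tilde O(n^{11/23})$, and recently Bodwin and Samborska [BS26] lowered them to $n^{1/3+o(1)}$.

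The best published lower bound is the $\tilde\Omega(n^{1/7})$ of Chuzhoy and Khanna [CK09], which holds in acyclic graphs. It carries over to all three restrictions. For undirected shortest paths, let the delay of an edge be the difference between the positions of its ends in a topological order. We are not aware of a better bound for any of the three.

This paper asks how far the bound of [HR06] can be improved in the generality in which its proof works. That proof handles the pairs one at a time, and uses only the fact that two nodes disconnected for one pair stay disconnected for all later pairs. It therefore gives $O(\sqrt n)$ for every consistent restriction, and for Multicut with priorities. We prove two lower bounds, each for both gaps.

1. With shortest paths, and with priorities, the gap is $\Omega((n/\log n)^{1/3})$ (Theorem 1). Thus confining flow to shortest paths raises the undirected gap from logarithmic to polynomial, with the same exponent as the upper bound of [BS26] for the ordinary directed problem.
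2. With consistent restrictions the gap is $\Omega(\sqrt n/\log n)$ (Theorem 5). Hence the improvements in [AAC07, BS26] cannot be extended to this class, and no argument that uses only consistency can improve [HR06] by more than a logarithmic factor.

We do not improve the lower bound for the ordinary problem. For shortest paths the exponent remains open between $1/3$ and $1/2$.

Several ingredients come from earlier work. Pairs that advance one level at a time but may skip ahead freely, and the random layers of Section 3, are adapted from [CK09]. Convexity was used to force shortest paths into one direction by Coppersmith and Elkin [CE06]. Lemma 2 is a discrete form of Córdoba's argument for planar Kakeya sets [Cór77]. Our main step is to combine these with a random sample of the plane whose size matches the number of bits needed to describe a cut.

## 2 The construction

We first recall the dual description of flows. For a length-assignment $\mathrm d:E\to\mathbb R_{\ge0}$, let $W(\mathrm d):=\sum_e c(e)\mathrm d(e)$, and let $\mathrm d_i$ be the $\mathrm d$-distance from $s_i$ to $t_i$ inside $G_i$. These lengths are unrelated to the delays. By LP duality, the maximum throughput is

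$$\phi=\min_{\mathrm d}\ \frac{W(\mathrm d)}{\sum_i \mathrm{dem}(i)\,\mathrm d_i},$$

and the maximum total flow is the minimum of $W(\mathrm d)$ subject to $\mathrm d_i\ge1$ for all $i$.

Suppose that all demands are 1, every cut has sparsity at least $\alpha$, and some $\mathrm d$ has $\mathrm d_i\ge\Delta$ for all $i$. Then a cut separating all pairs has capacity at least $\alpha k$, and so

$$\text{both gaps are at least }\ \alpha k\Delta/W(\mathrm d).\tag{1}$$

Our main theorem is the following.

**Theorem 1** *For every sufficiently large $n$, each of the following settings has an $n$-node instance with unit demands whose flow-cut gap and multicut gap are $\Omega((n/\log n)^{1/3})$:*

*(a) shortest paths in an undirected graph, or in a directed acyclic graph, with positive integer delays of size $O(n^2)$;*

*(b) priorities in a directed acyclic graph.*

Informally, the nodes are random points of a rectangle, and each pair lives in a thin slanted strip. The pair can jump arbitrarily far along its strip, but must cross the strip in short steps. Its paths therefore have many nodes. A cut has to take a staircase of unit parallelograms along the strip, and staircases with different slopes can share very little. The delays keep a pair from using edges that belong to another slope.

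Fix a large integer $L$, and put

$$g:=\lceil 1+\ln L\rceil,\qquad h:=gL,\qquad T:=2L+2,\qquad Z:=4L+2.$$

The *grid* is the set of points $(z,y)$ whose coordinates are multiples of $1/h$, with $0\le z<Z$ and $0\le y<h(T+Z)$. It has at most $60gL^3h^2$ points. For each *type* $\sigma\in\{0,\dots,L-1\}$ define the linear function

$$\lambda_\sigma(z,y):=y-g\sigma z .$$

There is one pair $(\sigma,j)$ for each type $\sigma$ and each $j\in\{0,\dots,h-1\}$, so $k=gL^2$. Its source is placed at $(0,jT)$ and its target at $(Z,(j+1)T+g\sigma Z)$. Thus $\lambda_\sigma$ increases by $T$ from source to target. Different pairs have different terminal nodes, even if their positions coincide.

The *strip* of the pair is the region $jT\le\lambda_\sigma<(j+1)T$. For $1\le a\le2L$ and $1\le b\le L$, its *block* in column $a$ and level $b$ is the set of grid points with

$$2a\le z<2a+1,\qquad 2b\le\lambda_\sigma(z,y)-jT<2b+1 .$$

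A block lies in the strip of its pair. It has exactly $h^2$ points, namely $h$ for each of $h$ values of $z$. We first show that blocks overlap little.

**Lemma 2** *Let $\mathcal B$ be a family of blocks that contains, for each pair, at most one block from each column. Then the union of $\mathcal B$ has at least $|\mathcal B|h^2/16$ points.*

**Proof.** Fix $B\in\mathcal B$, of type $\sigma$. It is disjoint from all other blocks of type $\sigma$ and from all blocks in other columns. Consider another type $\mu$, and let $\delta:=g|\sigma-\mu|$, so that $1\le\delta\le h$.

On $B$, the function $\lambda_\mu=\lambda_\sigma+g(\sigma-\mu)z$ varies within an interval of length $1+\delta\le2\delta$. Hence $B$ meets at most $2\delta/T+2$ strips of type $\mu$. It therefore meets at most that many blocks $B'\in\mathcal B$ of type $\mu$.

On $B\cap B'$, the difference $\lambda_\mu-\lambda_\sigma$ lies in an interval of length 2, so $z$ lies in an interval of length $2/\delta$. This leaves at most $2h/\delta+1\le3h/\delta$ values of $z$, and so $|B\cap B'|\le3h^2/\delta$. Summing over all types gives

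$$\sum_{B'\in\mathcal B}|B\cap B'|\le h^2\Big(1+\sum_{\mu\ne\sigma}\Big(\frac6T+\frac6{g|\sigma-\mu|}\Big)\Big)\le h^2\Big(1+\frac{6L}T+\frac{12(1+\ln L)}g\Big)\le16h^2 .$$

Let $U$ be the union, and apply the Cauchy-Schwarz inequality to the sum of the indicator functions of the blocks. We obtain

$$(|\mathcal B|h^2)^2\le|U|\sum_{B,B'\in\mathcal B}|B\cap B'|\le|U|\cdot16|\mathcal B|h^2,$$

which is the claim. ■

Now choose a *sample* $P$ by taking each grid point independently with probability $512/h^2$. Let $u$ be a source or a point of $P$, let $v$ be a target or a point of $P$, and write $v-u=(z,y)$ for their displacement. We say that $(u,v)$ is a *link of type $\sigma$* if

$$z>1\qquad\text{and}\qquad0<\lambda_\sigma(v-u)<3.\tag{2}$$

The slope $y/z$ of such a link lies strictly between $g\sigma$ and $g\sigma+3$. Since $g\ge3$, every link has exactly one type.

A *route* for the pair $(\sigma,j)$ is a directed path of links of type $\sigma$ from its source to its target. A set $X\subseteq P$ *disconnects* the pair if it contains a point of every route.

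Suppose that we pick sampled points $v_1,\dots,v_L$, where $v_b$ lies in a block of the pair at level $b$, and the columns of these blocks strictly increase. Then the source, $v_1,\dots,v_L$ and the target form a route. Indeed, each step increases $z$ by more than 1, and increases $\lambda_\sigma$ by an amount in $(1,3)$.

**Lemma 3** *For large $L$ there is a sample $P$ with $|P|\le2^{16}gL^3$ such that every $X\subseteq P$ that disconnects $m\ge1$ pairs has $|X|\ge16mL$. In particular, every pair has a route.*

**Proof.** Let $\beta\in\{0,1\}^{2L}$ be a string with fewer than $L$ ones. The *staircase* of a pair given by $\beta$ consists of one block for each $a$ with $\beta_a=0$: the block in column $a$ and level $1+\beta_1+\dots+\beta_{a-1}$. A staircase has at least $L$ blocks, in distinct columns. Each pair has at most $4^L$ staircases, and they do not depend on $P$.

We claim that if $X$ disconnects a pair, then $X$ contains all sampled points of one of its staircases. Scan the columns from left to right, starting at level 1. If the block in the current column $a$ and the current level has a point of $P\setminus X$, pick that point, set $\beta_a=1$, and move up one level. Otherwise set $\beta_a=0$. If we ever picked $L$ points, we would have a route avoiding $X$. So $\beta$ has fewer than $L$ ones, and its staircase is as claimed.

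Now fix $m$ distinct pairs and one staircase for each. By Lemma 2, their union has at least $mLh^2/16$ grid points, so it contains at least $32mL$ sampled points in expectation. By the Chernoff bound, it contains fewer than $16mL$ with probability at most $e^{-4mL}$. There are at most $(k4^L)^m$ such choices. Hence the probability that some union is this poorly sampled is at most

$$\sum_{m\ge1}\big(gL^2\,4^L e^{-4L}\big)^m,$$

which is less than $1/2$ for large $L$.

The expected size of $P$ is at most $512\cdot60gL^3$. By Markov's inequality, $|P|\le2^{16}gL^3$ with probability at least $1/2$. Some sample therefore has both properties. Taking $X=\emptyset$ gives the last statement. ■

Fix such a sample and build a directed graph $G$. Each point $v\in P$ becomes a *point edge* $(v^-,v^+)$ of capacity 1. For a source $s$ and a target $t$ write $s^+:=s$ and $t^-:=t$. Each link $(u,v)$ becomes a *link edge* $(u^+,v^-)$ of capacity $16Lk$. The graph is acyclic because links increase $z$. We identify a route with the corresponding path of $G$.

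The next lemma provides one set of delays that serves all types at once.

**Lemma 4** *There are positive integer delays of size $O(k^2)$ under which the shortest source-target paths of every pair are exactly its routes. This holds both in $G$ and in the underlying undirected graph.*

**Proof.** For each type $\mu$ define

$$\psi_\mu(z,y):=\mu y+g\Big(L^2-\binom{\mu+1}2\Big)z .$$

Then $\psi_\mu-\psi_{\mu-1}=\lambda_\mu$ for $\mu\ge1$.

Let $(u,v)$ be a link of type $\sigma$. Its slope lies strictly between $g\sigma$ and $g(\sigma+1)$. Hence $\lambda_\mu(v-u)$ is positive for $\mu\le\sigma$ and negative for $\mu>\sigma$. It follows that $\psi_\mu(v-u)$ has a unique maximum over $\mu$, attained at $\mu=\sigma$. Moreover, $\psi_\mu(v-u)\ge gL^2/2>1$ for every $\mu$, since the displacement has $y>0$ and $z>1$.

Give every point edge the delay $\tau:=1$. Give the edge of a link $(u,v)$ of type $\sigma$ the delay $\tau:=\psi_\sigma(v-u)-1$. For each type $\mu$ define a potential on the nodes by

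$$\Psi_\mu(v^-):=\psi_\mu(v),\qquad\Psi_\mu(v^+):=\psi_\mu(v)+1 .$$

Then every edge $e=(x,x')$ of $G$ satisfies

$$0<\Psi_\mu(x')-\Psi_\mu(x)\le\tau(e).$$

The second inequality is an equality exactly when $e$ is a point edge or a link edge of type $\mu$.

Consider a pair of type $\sigma$ with source $s$ and target $t$. By the last display, every undirected $s$-$t$ path has delay at least $\Psi_\sigma(t)-\Psi_\sigma(s)$. Equality holds exactly when the path traverses all its edges forwards and all its links have type $\sigma$, that is, when it is a route. A route exists by Lemma 3, so the routes are precisely the shortest paths.

Finally, all delays are multiples of $1/h$ and are $O(gL^3)$. Multiplying them by $h$ gives integers of size $O(g^2L^4)=O(k^2)$. ■

It remains to compare cuts with flows.

**Proof of Theorem 1.** For (a), use the delays of Lemma 4. For (b), give point edges class 0, and let the class of a link edge or a pair be its type. In both settings a pair of type $\sigma$ may use all its routes. Also, every path that it may use is a directed path of $G$ whose links have type at most $\sigma$.

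A cut containing a link edge has sparsity at least $16Lk/k=16L$. Any other cut corresponds to a set $X\subseteq P$, and $X$ disconnects every pair that the cut separates. By Lemma 3, this cut also has sparsity at least $16L$.

Let $\mathrm d$ be 1 on point edges and 0 on link edges, so that $W(\mathrm d)\le2^{16}gL^3=2^{16}kL$. A link of type $\mu\le\sigma$ increases $\lambda_\sigma$ by at most as much as it increases $\lambda_\mu$, and this is less than 3 by (2). Hence every path allowed to a pair has more than $T/3$ links. It thus has more than $T/3-1\ge L/2$ point edges.

By (1), both gaps are at least

$$\frac{16L\cdot k\cdot L/2}{2^{16}kL}=\frac L{2^{13}} .$$

The graph has $2|P|+2k=O(L^3\log L)$ nodes. Given $n$, we can therefore choose $L=\Theta((n/\log n)^{1/3})$ so that it has at most $n$ nodes, and add isolated nodes. The delays are $O(n^2)$ because $k\le n$. ■

## 3 The limit of the rounding

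We now determine, up to a logarithmic factor, the gap in the class to which the rounding of [HR06] applies.

Shortest-path restrictions belong to this class. Every path in $G_i$ is a shortest path. If $G_i$ contains a path from $u$ to $v$, then any shortest $u$-$v$ path can be spliced into a shortest $s_i$-$t_i$ path, and so lies in $G_i$.

**Theorem 5** *Every directed instance with a consistent restriction has flow-cut gap and multicut gap at most $19\sqrt n$. For every sufficiently large $n$, some such instance has both gaps $\Omega(\sqrt n/\log n)$. The upper bound also holds for the multicut gap with priorities and, with $38\sqrt n$, for both gaps with undirected shortest paths.*

The following lemma is the argument of Gupta [Gup03] and of Hajiaghayi and Räcke [HR06, Lemma 2]. We include a proof to show that it needs only the stated hypothesis.

**Lemma 6** *Let $\mathrm d$ be a length-assignment, and let $\delta_1\ge\dots\ge\delta_k\ge0$ satisfy $\delta_i\le\mathrm d_i$. Assume that for all $i<j$, whenever $G_i$ contains a path from $u$ to $v$, it contains every $u$-$v$ path of $G_j$. Then there is a length-assignment $\ell$ with $W(\ell)\le19\sqrt n\,W(\mathrm d)$ such that every $s_i$-$t_i$ path of $G_i$ has an edge $e$ with $\ell(e)\ge\delta_i$.*

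**Proof.** Start with $\ell:=\sqrt n\,\mathrm d$ and treat the pairs in order. Let $H_i$ be the union of all $s_i$-$t_i$ walks in $G_i$ whose edges currently have $\ell(e)<\delta_i$. If $H_i$ is empty, go on to the next pair.

Otherwise let $\rho$ be the $\mathrm d$-distance from $s_i$ in $H_i$. Then $\rho(t_i)\ge\delta_i$, and every edge of $H_i$ increases $\rho$ by less than $\delta_i/\sqrt n$. By averaging, there is an $r\in[\delta_i/3,2\delta_i/3]$ such that

$$E_i:=\{(u,v)\in H_i:\rho(u)\le r<\rho(v)\}$$

has capacity at most $3W_i/\delta_i$, where $W_i:=\sum_{e\in H_i}c(e)\mathrm d(e)$. Raise $\ell$ to $\delta_i$ on $E_i$. This satisfies pair $i$ and adds at most $3W_i$ to $W(\ell)$.

Let $v$ be a node of $H_i$ with $\rho(v)\le r$. Let $Q_i(v)$ be the set of nodes $x$ with $\rho(x)>r$ that are reachable from $v$ in $H_i$. A path from $v$ to $t_i$ shows that $|Q_i(v)|\ge\sqrt n/3$.

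We claim that for $j>i$, the graph $H_j$ has no path from $v$ to a node $x\in Q_i(v)$. By the hypothesis, such a path would lie in $G_i$. Its edges have $\ell<\delta_j\le\delta_i$ at step $j$, and hence also at step $i$, so it would lie in $H_i$. It would then contain an edge of $E_i$, whose length has been raised to $\delta_i$. This is a contradiction.

The sets $Q_i(v)$ are therefore disjoint, so $v$ lies in $H_i$ with $\rho(v)\le r$ for at most $3\sqrt n$ values of $i$. When $\rho(v)>r$, the same argument applies to the nodes $x$ with $\rho(x)\le r$ that can reach $v$ in $H_i$. Hence every node, and so every edge, lies in at most $6\sqrt n$ of the graphs $H_i$. This gives

$$W(\ell)\le\sqrt n\,W(\mathrm d)+3\sum_iW_i\le19\sqrt n\,W(\mathrm d).\qquad■$$

The lower bound places the pairs on the lines of a finite plane.

**Lemma 7** *For every sufficiently large prime $p$ there is a consistent instance with $4p^2$ nodes and unit demands in which both gaps are $\Omega(p/\log p)$.*

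**Proof.** Let $w:=\lceil3\log_2p\rceil$ and $L:=\lfloor p/w\rfloor$. Each point $v\in\mathbb F_p^2$ becomes an edge $(v^-,v^+)$ of capacity 1. There is one pair, with new terminal nodes, for each of the $p^2$ non-vertical lines.

Order the points of each line uniformly at random, independently for different lines. Split the first $Lw$ points into $L$ consecutive *groups* of size $w$. The subgraph of the pair consists of the edges of these points and the following edges of capacity $p^2$:

- an edge from the source to $v^-$, for each $v$ in the first group;
- an edge $(u^+,v^-)$, whenever $v$ lies in the group following that of $u$;
- an edge from $v^+$ to the target, for each $v$ in the last group.

Each subgraph is acyclic. Two lines share at most one point $v$, so two subgraphs share at most the nodes $v^-$ and $v^+$. In either subgraph, the only path between these nodes is the edge $(v^-,v^+)$. Hence the restriction is consistent.

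A cut containing an edge of capacity $p^2$ has sparsity at least 1. Any other cut is a set $X$ of $x$ points, and it separates a pair exactly when it contains one of that pair's groups. If $x>p^2/8$, its sparsity exceeds $1/8$. So assume that $1\le x\le p^2/8$.

Every point lies on $p$ of the lines, and two points lie on at most one. Summing over the lines $\Lambda$ gives $\sum_\Lambda|X\cap\Lambda|=px$ and $\sum_\Lambda|X\cap\Lambda|^2\le px+x^2$. Therefore

$$\sum_\Lambda\big(|X\cap\Lambda|-x/p\big)^2\le px .$$

Call a line *heavy* if it has at least $p/4$ points of $X$. Each heavy line contributes at least $(p/8)^2$ to this sum, so there are at most $64x/p\le x$ of them.

Every other line is separated with probability at most $L4^{-w}\le p^{-5}$, and these events are independent. Thus $x$ or more such lines are separated with probability at most $p^{2x}p^{-5x}$. There are at most $p^{2x}$ sets $X$ of size $x$, and $\sum_{x\ge1}p^{-x}<1$. So for some choice of the orders, every $X$ with $1\le x\le p^2/8$ separates at most $2x$ pairs. For this choice, every cut has sparsity at least $1/8$.

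Give length 1 to the edges $(v^-,v^+)$ and length 0 to the others. Then $W(\mathrm d)=p^2=k$, and every pair is at distance $L$. By (1), both gaps are at least $L/8$. ■

**Proof of Theorem 5.** For the lower bound, apply Lemma 7 to a prime between $\sqrt n/4$ and $\sqrt n/2$, and add isolated nodes.

For the flow-cut gap of a consistent instance, take an optimal $\mathrm d$. Sort the pairs by decreasing $\mathrm d_i$ and apply Lemma 6 with $\delta_i:=\mathrm d_i$. For $\theta>0$, the cut $C_\theta:=\{e:\ell(e)\ge\theta\}$ separates every pair with $\mathrm d_i\ge\theta$. Integrated over $\theta$, the capacity of $C_\theta$ gives $W(\ell)$, and the separated demand gives at least $\sum_i\mathrm{dem}(i)\mathrm d_i$. Hence some $C_\theta$ has sparsity at most $19\sqrt n\,\phi$.

For the multicut gap, take an optimal $\mathrm d$ with all $\mathrm d_i\ge1$, set all $\delta_i:=1$, and use the cut $C_1$. Since the $\delta_i$ are equal, the pairs may be taken in any order that satisfies the hypothesis of Lemma 6. With priorities, decreasing order of class does so, because then $G_j\subseteq G_i$ for $i<j$.

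Finally, for undirected shortest paths, replace each edge by two opposite arcs with its capacity, delay and length. This doubles $W(\mathrm d)$. Deleting the edges that underlie a directed cut costs no more and separates at least the same pairs. This gives the bound $38\sqrt n$. ■
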